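# Sharp Mixing Constants and Failure of Cutoff for the Bases-Exchange Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the walk that removes a random element from a basis and completes it again at random, started from the worst basis. We determine its largest possible mixing time in rank $n$ to first order. This is $(1+o(1))\,n\log n$ for matroids with arbitrary ground-sets and element weights, and $(2+o(1))\,n\log n$ for strongly log-concave measures.

We then show that the walk need not have cutoff, even when it mixes much more slowly than it relaxes. We construct matroids with at most $2n$ elements and mixing time $\Theta(n\log n)$ on which the distance to the uniform distribution decreases along an explicit continuous curve for a constant fraction of the mixing time. The same happens for certain non-uniform strongly Rayleigh measures. Cutoff for the uniform measure on a balanced matroid remains open.

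## 1 Introduction and Preliminaries

Let $\mu$ be a probability measure on the $n$-element subsets of a finite ground-set, where $n\ge 2$. Call the sets of positive measure *bases*. A *near-basis* is a basis with one element removed, and the *cut* of a near-basis $N$ consists of the elements $f$ for which $N+f$ is a basis. A step of the *bases-exchange walk* $X_t$ removes a uniformly chosen element from the current basis. It then completes the resulting near-basis $N$ by the element $f$ with probability

$$q(f\mid N)=\frac{\mu(N+f)}{\sum_g\mu(N+g)} .$$

For the uniform measure on the bases of a matroid, this is the modified random walk of Feder and Mihail [11], without its self-loops and observed only at bases.

Write $d(t)$ for the total variation distance between the law of $X_t$ and $\mu$, maximized over the initial basis. Let $t_{\rm mix}(\epsilon)$ be the first time at which $d(t)\le\epsilon$. Logarithms are natural, and "with high probability" means with probability $1-o(1)$.

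We consider three classes of measures.

- A *weighted matroid* gives each basis of a matroid a probability proportional to the product of positive weights on its elements.
- A measure is *strongly Rayleigh* if its generating polynomial is stable, that is, nonzero whenever all variables lie in the open upper half-plane. Such a measure is negatively correlated under every conditioning on elements [4]. This is the weighted form of the balance condition of [11].
- A measure is *strongly log-concave* if its bases form a matroid and, for every $(n-2)$-set $T$, the matrix $(\mu(T+e+f))_{e,f\notin T}$ with zero diagonal has at most one positive eigenvalue. This agrees with the usual analytic definition. The class contains the other two and is closed under conditioning on elements [1, 5].

Feder and Mihail proved that the walk mixes in $O((n\log m+\log\epsilon^{-1})n^3)$ steps on a balanced matroid with $m$ elements. They stressed how little this depends on the ground-set. For every strongly log-concave measure, Anari, Liu, Oveis Gharan and Vinzant [1] showed that the spectral gap is at least $1/n$. Cryan, Guo and Mousa [8] proved the entropy contraction

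$$\mathrm{KL}(\nu P\,\|\,\mu)\le(1-1/n)\,\mathrm{KL}(\nu\,\|\,\mu)\tag{1}$$

for all distributions $\nu$ on bases, where $P$ is the transition matrix. For uniform measures this gives $t_{\rm mix}(\epsilon)\le n(\log n+\log\log m+O_\epsilon(1))$. Anari, Liu, Oveis Gharan, Vinzant and Vuong [2] removed all dependence on the ground-set and weights, obtaining $O(n\log(n/\epsilon))$. Ercan [10] has since classified the equality cases of the spectral and entropy inequalities.

These results give the order of the mixing time in the worst case. They leave open its exact size and whether convergence is abrupt. A sequence of walks has *cutoff* if $t_{\rm mix}(\epsilon)/t_{\rm mix}(1-\epsilon)\to1$ for every $\epsilon\in(0,1)$. Peres proposed the *product condition*, that the spectral gap times the mixing time tends to infinity, as a criterion for cutoff in natural families [12, Chapter 18]. Salez proved a version of this criterion under non-negative curvature [13]. Using negative dependence, he also proved it for exclusion processes with reservoirs [14]. Bases-exchange walks can have negative curvature [9], and to our knowledge the criterion has not been decided for them.

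We prove the following.

- **Matroids mix by the coupon-collector time.** For weighted matroids and strongly Rayleigh measures, $t_{\rm mix}(\epsilon)\le n(\log n+2\log\log n+O_\epsilon(1))$. If there are $n^{1-o(1)}$ disjoint bases, the walk has cutoff at $n\log n$ (Corollary 2.4). For uniform measures with $\log m=n^{o(1)}$, the leading term already follows from [8]. Our bound has no restriction on the ground-set or weights.

- **Log-concavity alone permits exactly twice this time.** For fixed $\epsilon\in(0,1)$, the supremum of $t_{\rm mix}(\epsilon)$ over strongly log-concave measures is $(2+o(1))\,n\log n$ (Corollary 2.4 and Theorem 3.1).

- **The product condition does not imply cutoff for matroids.** There are matroids with the uniform measure, and times $T_n=\Theta(n\log n)$, for which $d(\lfloor\theta T_n\rfloor)$ has a continuous, strictly decreasing limit on $31/32<\theta\le1$ (Theorem 5.1). The same limit occurs for a sequence of non-uniform strongly Rayleigh measures (Theorem 5.4).

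The upper bound borrows from [2] the approximate exchange property and the idea of following the initial elements that have never been removed. That paper waits for these elements to disappear and then applies (1). We run the two processes together.

The counterexample follows the principle of Aldous's chain without cutoff [12, Chapter 18], in which a late random event decides how long the rest of the journey takes. The difficulty is to obtain such an event from single exchanges, and to ensure that no initial basis can force its outcome.

Section 2 proves the upper bounds, and Section 3 the matching lower bound for log-concave measures. Section 4 shows how to simulate elements of different speeds and weights in an ordinary matroid. Section 5 uses this to construct the counterexample. The Appendix treats its strongly Rayleigh version.

We use one elementary fact throughout. Given $c$ elements of the current basis, call those not selected for removal in the next $t$ steps *survivors*. Survival events are pairwise negatively correlated, so

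$$\text{the number of survivors has mean }c(1-1/n)^t\text{ and variance at most its mean.}\tag{2}$$

## 2 From Exchange to Coupon Collecting

For $\kappa\ge1$, say that $\mu$ has *$\kappa$-exchange* if for all bases $B,B'$ and all $e\in B\setminus B'$ there is an $f\in B'\setminus B$ with

$$\mu(B)\mu(B')\le\kappa\,\mu(B-e+f)\,\mu(B'+e-f).$$

Weighted matroids have $1$-exchange, by symmetric exchange [6]. By [2], strongly Rayleigh measures have $n^2$-exchange and strongly log-concave measures have $2^{O(n)}$-exchange.

Let $\mu[I]$ be the probability that a basis contains $I$, and let $\mu_I$ be $\mu$ conditioned on this event. In the next two lemmas $\mu$ has $\kappa$-exchange, $\mu[I]>0$, and $e\in I$.

**Lemma 2.1** *If $N\supseteq I-e$ is a near-basis whose cut contains $e$, then $q(e\mid N)\le\kappa\,\mu[I]/\mu[I-e]$.*

**Proof.** Let $B'$ be a basis containing $I-e$ but not $e$. Exchange with $N+e$ gives

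$$\mu(B')\le\kappa\sum_{f\in B'\setminus N}\frac{\mu(N+f)}{\mu(N+e)}\,\mu(B'+e-f).$$

For fixed $f$, the sets $B'+e-f$ are distinct and contain $I$. Summing over $B'$ yields

$$\mu[I-e]-\mu[I]\le\kappa\left(\frac1{q(e\mid N)}-1\right)\mu[I].$$

The claim follows since $\kappa\ge1$. □

Let $P_e$ denote a step of the walk in which $e$ is the element removed.

**Lemma 2.2** *For every basis $B$, $(\mu_IP_e)(B)\le\kappa n\,\mu_{I-e}(B)$.*

**Proof.** The step reaches $B$ through a near-basis $N=B-f$ that contains $I-e$ and has $e$ in its cut. There are at most $n$ such near-bases. Each contributes

$$\frac{\mu(N+e)}{\mu[I]}\,q(f\mid N)=\frac{\mu(B)}{\mu[I]}\,q(e\mid N)\le\kappa\,\frac{\mu(B)}{\mu[I-e]}. \qquad □$$

**Theorem 2.3** *If $\mu$ is strongly log-concave and has $\kappa$-exchange, then*

$$d(t)\le ne^{-t/n}+\sqrt{t\,e^{-t/n}\log(\kappa n)} .$$

**Proof.** Fix $X_0$, and let $I_t\subseteq X_0$ be the set of survivors at time $t$. Let $\nu_t^I$ be the law of $X_t$ given $I_t=I$, and put

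$$H_t=\sum_I\Pr[I_t=I]\;\mathrm{KL}(\nu_t^I\,\|\,\mu_I).$$

Then $H_0=0$. Condition on $I_t=I$, and write $j=|I|$ and $K=\mathrm{KL}(\nu_t^I\|\mu_I)$. The next step is of one of the following kinds, with probabilities that do not depend on $X_t$.

With probability $(n-j)/n$, it removes an element outside $I$. This is a step of the walk for $\mu_I$, viewed in rank $n-j$. By (1), the divergence from $\mu_I$ becomes at most $(1-1/(n-j))K$. This also holds when $n-j=1$, since the step then samples $\mu_I$ exactly.

With probability $1/n$ each, it removes a specified $e\in I$. By Lemma 2.2 and data processing,

$$\mathrm{KL}(\nu_t^IP_e\,\|\,\mu_{I-e})\le\mathrm{KL}(\nu_t^IP_e\,\|\,\mu_IP_e)+\log(\kappa n)\le K+\log(\kappa n).$$

The average of these bounds is $(1-1/n)K+(j/n)\log(\kappa n)$. This includes the case $j=n$, where $K=0$. Convexity of the divergence and (2) now give

$$H_{t+1}\le(1-1/n)H_t+(1-1/n)^t\log(\kappa n).$$

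Hence $H_t\le t(1-1/n)^{t-1}\log(\kappa n)\le2te^{-t/n}\log(\kappa n)$.

By Pinsker's inequality, the law of $X_t$ is within $\sqrt{H_t/2}$ of $\sum_I\Pr[I_t=I]\mu_I$. This mixture is within $\Pr[I_t\neq\emptyset]\le ne^{-t/n}$ of $\mu$. □

**Corollary 2.4** *Fix $\epsilon\in(0,1)$.*

1. *Every strongly log-concave measure has $t_{\rm mix}(\epsilon)\le n(2\log n+\log\log n+O_\epsilon(1))$.*
2. *Every weighted matroid and every strongly Rayleigh measure has $t_{\rm mix}(\epsilon)\le n(\log n+2\log\log n+O_\epsilon(1))$.*
3. *A sequence of measures as in 2, with $n\to\infty$ and with $n^{1-o(1)}$ pairwise disjoint bases, has cutoff at $n\log n$.*

**Proof.** The first two statements follow by substituting the values of $\kappa$.

For the third, the marginals sum to $n$, so one of the disjoint bases, say $B_0$, has $E_\mu|B\cap B_0|\le n^{o(1)}$. Start there and fix $\delta\in(0,1)$. After $(1-\delta)n\log n$ steps, at least $n^\delta/2$ of its elements survive with high probability, by (2). Under $\mu$, an overlap this large has probability $o(1)$. □

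The direct sum of $n$ parallel classes of size $n$ satisfies statement 3, so the leading constant in statement 2 is optimal.

## 3 From Relays to the Constant Two

A block of improbable elements can keep a second block in the basis until most of the first has gone. The second block can then do the same for a third. We show that log-concavity allows successive delays of $\ldots,\frac18,\frac14,\frac12,1$ times $n\log n$.

**Theorem 3.1** *For every $\delta\in(0,1)$ and all large $n$, there is a strongly log-concave measure on the $n$-subsets of at most $3n/2$ elements for which $d(\lfloor(2-\delta)n\log n\rfloor)=1-o(1)$.*

**Proof.** Fix $J$ with $2^{-J}<\delta$. The ground-set consists of a set $R$ of size $n$ and blocks $Y_0,\ldots,Y_J$, each of size $c=\lfloor n/(2J+2)\rfloor$. Put

$$m_0=\lceil\log n\rceil,\qquad m_j=\lceil100\sqrt{nm_{j-1}}\rceil,\qquad\eta_j=m_j/n,\qquad\theta_j=\sqrt{\eta_{j-1}}/10 .$$

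Then $m_j=n^{1-2^{-j}+o(1)}$ and $\theta_jm_j\ge10m_{j-1}$. Also $\eta_j\le1$ for large $n$. For an $n$-set $B$ with $y_j=|B\cap Y_j|$, let $\mu(B)$ be proportional to $e^{\phi(y)}$, where

$$\phi(y)=\sum_{j=1}^J\theta_j\,y_{j-1}\min(y_j,m_j)-\sum_{j=0}^J\sum_{i=0}^{y_j-1}\bigl(3\log n+\eta_ji+\min(i,m_j)\bigr).$$

*The measure is strongly log-concave.* Its support is a uniform matroid. Fix an $(n-2)$-set $T$ with counts $y$. Let $\chi_j$ be the indicator of $y_j<m_j$, and let $\Delta_j$ be the forward difference in $y_j$. Since $\min(\cdot,m_j)$ is concave,

$$\Delta_j\Delta_j\phi\le-\eta_j-\chi_j,\qquad\Delta_j\Delta_{j-1}\phi=\theta_j\chi_j,$$

and all other second differences vanish. Put $A_{ij}=1-\exp(\Delta_i\Delta_j\phi)$. Then $A_{jj}\ge(\eta_j+\chi_j)/3$ and $|A_{j,j-1}|\le2\theta_j\chi_j$. The inequality

$$4\theta_j\chi_j|v_jv_{j-1}|\le(\eta_{j-1}v_{j-1}^2+\chi_jv_j^2)/5$$

shows that $A$ is positive semidefinite. Extend $A$ by a zero row and column for $R$.

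After a positive symmetric rescaling of rows and columns, the entry $\mu(T+e+f)$ becomes $1-A_{ij}$ for distinct $e,f$ of types $i,j$. The rescaled matrix is therefore the all-ones matrix, minus a positive semidefinite matrix, minus a positive diagonal matrix. It has at most one positive eigenvalue.

*The measure is concentrated on $R$.* Write $h_j=\min(y_j,m_j)$. The $j$th inner sum in $\phi$ is at least $3y_j\log n+(\eta_jy_j^2+h_j^2)/2-y_j$. Also,

$$\theta_jy_{j-1}h_j\le(\eta_{j-1}y_{j-1}^2+h_j^2)/20 .$$

Thus a set with $i$ elements outside $R$ has weight at most $(e/n^3)^i$. There are at most $n^{2i}$ such sets, and $R$ has weight $1$. Hence $\mu(R)=1-o(1)$.

*The walk avoids $R$ for a long time.* Put

$$s_j=\lfloor n\log(c/4m_j)\rfloor=(2^{-j}-o(1))\,n\log n .$$

Suppose the basis contains $Y_j$ at a stopping time $t_j$. By (2), with high probability more than $m_j$ elements of $Y_j$ survive the next $s_j$ steps. All near-bases visited during these steps then have $y_j\ge m_j$.

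Let $j\ge1$. Adding an element of $Y_{j-1}$ to such a near-basis increases $\phi$ by at least

$$\theta_jm_j-3\log n-2m_{j-1}\ge5\log n,$$

whereas adding an element of $R$ leaves $\phi$ unchanged. So while some element of $Y_{j-1}$ is missing, a step inserts an element of $R$ with probability at most $n^{-4}$.

Consider the last $2n$ of the $s_j$ steps. With high probability, either the basis contains all of $Y_{j-1}$ at some time during them, or no element of $R$ is inserted during them. By (2), with high probability fewer than $n/2$ elements survive $2n$ steps. Every basis has at least $n/2$ elements of $R$, so this excludes the second alternative. We obtain a stopping time $t_{j-1}\in[t_j+s_j-2n,\,t_j+s_j]$ at which the basis contains $Y_{j-1}$.

Start from a basis containing $Y_J$ and apply this for $j=J,\ldots,0$. With high probability the walk avoids $R$ up to time

$$\sum_{j=0}^Js_j-2Jn=(2-2^{-J}-o(1))\,n\log n. \qquad □$$

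## 4 From Rates and Weights to Uniform Measures

We now work in continuous time, where each element of the current basis *rings* at rate $1$ and is then removed and replaced as before. We return to discrete time at the end of Section 5.

Let $\mathcal K$ be a matroid without loops or coloops. Give each element a positive integer *weight* $w(e)$ and a positive integer *rate* $r(e)$. In the *rated walk*, each element $e$ of the basis $B$ rings at rate $r(e)$. It is replaced by an element $f$ of the cut of $B-e$, chosen with probability proportional to $w(f)$. This walk is reversible for

$$\pi(B)\propto\prod_{e\in B}w(e)/r(e).$$

Form a matroid $\mathcal M$ by replacing each $e$ with $w(e)$ parallel copies, and then replacing each copy with a *path* of $r(e)$ elements in series. Let $d_{\mathcal K}(t)$ be the worst-case distance for the rated walk. Let $d_{\mathcal M}(t)$ be that for the continuous-time walk on $\mathcal M$ with the uniform measure.

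**Lemma 4.1** *For every $t>0$,*

$$0\le d_{\mathcal M}(t)-d_{\mathcal K}(t)\le\sum_ee^{-r(e)t}+\Bigl(\exp\Bigl(\sum_ew(e)(r(e)-1)e^{-r(e)t}\Bigr)-1\Bigr)^{1/2}.$$

**Proof.** A basis of $\mathcal M$ is specified by a basis $B$ of $\mathcal K$, one complete path for each $e\in B$, and one missing element, or *hole*, in every other path. Under the uniform measure, $B$ has law $\pi$, and the other choices are uniform and independent given $B$.

When an element of an incomplete path rings, the cut consists of that element and the hole. When an element of the complete path of $e$ rings, the cut contains one element from each of the $w(f)$ paths of each $f$ in the cut of $B-e$. Thus $B$ performs the rated walk, which proves the first inequality.

Except with probability $\sum_ee^{-r(e)t}$, every initial element of $B$ has rung by time $t$. Given such a history of the rated walk, the identities of the complete paths are uniform and independent.

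Condition also on the history o these identities. The holes are then independent. A path that has ever been complete has a uniform hole. In any other path, the hole has been jumping to each of the other $r(e)-1$ positions at rate $1/2$. Its $\chi^2$-divergence from uniform is $(r(e)-1)e^{-r(e)t}$. Since $1+\chi^2$ multiplies over independent coordinates, the second inequality follows. □

## 5 From Two Clocks to the Failure of Cuto**Theorem 5.1** *For every $\gamma>0$ there is a sequence of gammoids, of rank $n\to\infty$ and with at most $2n$ elements, and there are times $T_n=\Theta(n\log n)$, such that the walk for the uniform measure satisfies*

$$d(\lfloor\theta T_n\rfloor)\longrightarrow\Pr\bigl[\,|Z|\le\gamma(1-\theta)\,\bigr]\qquad\text{for all }\theta\in(31/32,1],$$

*where $Z$ is standard normal.*

The spectral gap is at least $1/n$, so these walks satisfy the product condition. They do not have cutoff, since $t_{\rm mix}(\epsilon)/T_n$ has different limits for different small values of $\epsilon$.

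Here is the idea. Two populations of improbable elements die out independently and serve as clocks. Each triggers a brief burst that adds one element to each of $k$ triangles. The first burst also inserts short-lived decoys. If these have vanished by the second burst, the triangles end up in equilibrium. If the second burst comes quickly, they end up biased, and the bias is slow to disappear. The delay between the bursts has a Gaussian fluctuation that no initial basis can remove, provided both bursts occur late.

### 5.1 The matroid

Let $k\to\infty$ and put

$$\beta=8/\gamma,\quad\ell=k^6,\quad L=k^{186},\quad\rho=L+k+\ell,\quad W=L^3,\quad D=\lceil24\sqrt2\,\beta k^3\log k\rceil .$$

We first define a transversal matroid. There are two *sides*, each with $L$ *high* rows, $k$ *middle* rows and $\ell$ *low* rows. A set of elements is a basis if it can be matched perfectly to the $2\rho$ rows. The elements are as follows.

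- Each high row has a *high element*, adjacent to it alone. Each low row likewise has a *low element*.
- Each side has $\rho$ *clock elements*, adjacent to all its rows.
- For $g=1,\ldots,k$ there are elements $a_g,b_g,c_g$, each adjacent to the $g$th middle row of both sides.

Obtain $\mathcal K$ by adding a *decoy* $a'_g$ parallel to each $a_g$. We call $\{a_g,a'_g,b_g,c_g\}$ the $g$th *triangle*, and its members *middle elements*. The weights and rates are:

| element | high | $a_g,b_g,c_g$ | $a'_g$ | low | clock |
|---|---|---|---|---|---|
| weight | $W^3$ | $W^2$ | $W^2$ | $W$ | $1$ |
| rate | $400$ | $1$ | $D$ | $400$ | $36$ |

Let $\pi^*$ be the law of the basis consisting of all high and low elements and an independent uniform pair from each $\{a_g,b_g,c_g\}$. This is $\pi$ conditioned on containing no clock element and no decoy.

In any basis, a clock element can be exchanged for some element that is neither a clock element nor a decoy. This multiplies the probability by $\Omega(W)$. So each clock element has probability $O(L/W)$ under $\pi$. Each decoy has probability at most $1/D$, by exchange with $a_g$. A union bound shows that $\pi$ and $\pi^*$ are at distance $o(1)$.

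We make two simplifications, each of which changes the walk up to time $6\log k$ with probability $o(1)$, uniformly in the initial basis.

First, we always insert an element of largest weight in the cut, chosen uniformly. Each insertion is altered with probability $O(L/W)$, and the expected number of rings is $O(L\log k)$.

The non-clock elements span, so clock elements are now never inserted. The numbers $x_1(t),x_2(t)$ of clock elements on the two sides are therefore independent pure death processes, with rate $36$ per element. Let $\sigma_j$ and $\tau_j$ be the first times at which $x_j\le\ell+k$ and $x_j\le\ell$, respectively. Call $(\sigma_j,\tau_j]$ the *window* of side $j$. Its expected length is at most $k/36\ell$, so its length is at most $k^{-4}$ with high probability.

Second, we suppress the rings of middle elements during the windows. Their expected number is $O(kD\cdot k/\ell)=o(1)$.

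### 5.2 The evolution of the triangles

Put

$$u_j=\min(L+k,\rho-x_j)-\min(L,\rho-x_j).$$

This is $0$ before the window of side $j$. It rises by one at each ring of a clock element of side $j$ within the window, and it equals $k$ afterwards.

Call a basis *settled* if it has $\min(L,\rho-x_j)$ high elements on each side $j$, and its middle elements occupy exactly $u_j$ rows of side $j$ in every perfect matching.

**Lemma 5.2** *Once every non-clock element of the initial basis has rung, the basis is settled at all times. With high probability this is so from time $2\log k$ on.*

**Proof.** Let $C$ be the set of clock elements of the current basis $B$. Every other element $f$ of $B$ was last inserted into a near-basis that contained $C$ and all the elements of $B$ inserted before $f$. If $f$ is middle or low, the cut contained no high element. So that near-basis spanned all the high elements, but not $f$.

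Taking the middle and low elements of $B$ in order of insertion, we see that they remain independent after contracting $C$ and all high elements. Therefore $B$ contains a basis of the union of $C$ and the high elements. In the same way, $B$ contains a basis of the union of $C$ and the high and middle elements.

These two unions have ranks $\sum_j\min(\rho,x_j+L)$ and $\sum_j\min(\rho,x_j+L+k)$. In any matching, the corresponding parts of $B$ occupy at most $\min(\rho,x_j+L)$ and $\min(\rho,x_j+L+k)$ rows of side $j$. So equality holds on both sides, and $B$ is settled.

The second assertion is a union bound over at most $2k$ middle elements of rate at least $1$ and $O(L)$ elements of rate $400$. □

Condition on the rings of the clock elements. Suppose the basis is settled and the windows are disjoint, with a delay $\Delta$ between the end of the first and the start of the second. Rings of high or low elements, and rings of clock elements outside their windows, leave the middle elements unchanged. The triangles pass through four phases.

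*(i) The first window.* Initially there are no middle elements. Only the rows of one side become available, so each of the $k$ insertions goes to an empty triangle. At the end, the triangles hold independent uniform elements of $\{a,a',b,c\}$.

*(ii) The delay.* Every triangle must hold exactly one element. When that element rings, it is replaced by a uniform element of the same triangle. The triangles thus evolve independently. The decoy leaves at rate $3D/4$ and enters at rate $1/4$. At the end of the delay, each triangle holds its decoy with probability

$$p=p_\infty+(1/4-p_\infty)\,e^{-(3D+1)\Delta/4},\qquad p_\infty=\frac1{3D+1}.\tag{3}$$

Otherwise it holds a uniform element of $\{a,b,c\}$.

*(iii) The second window.* Each triangle independently receives a second element, uniform among those neither equal nor parallel to its first.

*(iv) After both windows.* Every triangle holds two elements, and the triangles evolve independently.

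In phase (iv) we may replace each decoy, as soon as it appears, by the first non-decoy that will succeed it. Indeed, a decoy is replaced by a non-decoy at rate $2D/3$, and we expect $O(k\log k)$ such episodes. With high probability, none of them is interrupted by a rate-one ring in its triangle. With high probability, also, none is in progress at a given time at least $1$ after the phase begins.

With this convention, a triangle in phase (iv) is described by the missing element of $\{a,b,c\}$. This jumps to each of the other two at rate $1/2$, so deviations from the uniform law decay as $e^{-3t/2}$.

We compute the law at the start of phase (iv). If the first element was not the decoy, the second is uniform among the two remaining non-decoys once any decoy has been replaced. The resulting pair is uniform. If the first element was the decoy, the second is $b$ or $c$. The decoy is then replaced by either remaining element with equal probability, so $\{b,c\}$ has probability $1/2$.

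Hence, at a time $t\ge\max_j\tau_j+1$, the triangles are independent, and the pairs $\{b,c\},\{a,b\},\{a,c\}$ have probabilities

$$\frac13+\varepsilon,\quad\frac13-\frac\varepsilon2,\quad\frac13-\frac\varepsilon2,\qquad\text{where }\ \varepsilon=\frac p6\,e^{-\frac32(t-\max_j\tau_j)} .\tag{4}$$

The $\chi^2$-divergence of this product law from the uniform one is $(1+9\varepsilon^2/2)^k-1$. It tends to $0$ if $\sqrt k\,\varepsilon\to0$. On the other hand, if $\sqrt k\,\varepsilon\ge k^{\eta}$ for a fixed $\eta>0$, then with high probability more than $k/3+\sqrt k\log k$ triangles hold $\{b,c\}$. That event has probability $o(1)$ under $\pi^*$.

### 5.3 The worst initial basis

**Lemma 5.3** *Let $s\in(1/6,1/3]$, $t=(5+s)\log k$ and $z=(1-3s)/(2\beta)$. Then $d_{\mathcal K}(t)\to\Pr[|Z|\le z]$.*

**Proof.** The expected number of clock elements at time $t$ is at most $2\rho k^{-36(5+s)}=o(1)$. A settled basis without clock elements contains all high and low elements. So only the triangles need to be compared with $\pi^*$.

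The time $\tau_j$ is a sum of independent exponentials with rates $36i$, for $\ell<i\le x_j(0)$. Its variance is $O(1/\ell)$ and its mean is at most $5\log k+o(1)$. Number the sides so that $E\tau_1\le E\tau_2$. For the upper bound we distinguish three kinds of initial basis. All estimates are uniform within each kind.

*Both windows are early: $E\tau_2\le4\log k$.* With high probability the walk is settled and in phase (iv) from time $4\log k+1$. Whatever the state at that time, the distance at time $t$ is at most $ke^{-\frac32\log k}+o(1)=o(1)$.

*One window is early: $E\tau_1\le\frac52\log k$ and $E\tau_2>4\log k$.* With high probability the walk is settled and in phase (ii) throughout $[\frac52\log k+1,\,4\log k-1]$. In this phase each triangle is resampled at rate at least $1$. So the triangles end the phase within distance $O(k\cdot k^{-3/2})$ of their product equilibrium. Formula (4) then applies with $p=p_\infty$, and the distance at time $t$ is $o(1)$.

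*Both windows are late: $E\tau_1>\frac52\log k$.* With high probability the basis is settled before either window opens. Both $x_j(0)/\ell$ tend to infinity, so $\tau_j$ has variance $(1+o(1))/(36^2\ell)$. Put

$$\xi=36k^3(\tau_1-\tau_2)/\sqrt2 .$$

By Lyapunov's theorem, $\xi-E\xi$ converges in law to $Z$. In particular, with high probability the windows are disjoint and $\Delta=|\tau_1-\tau_2|+O(k^{-4})$. Our choice of $D$ gives

$$(3D+1)\Delta/4=(1+o(1))\,\beta|\xi|\log k+o(1).\tag{5}$$

Fix $\eta>0$. With high probability $\max_j\tau_j\le5\log k+1$. On the event $|\xi|\ge z+\eta$, formulas (3)–(5) then give

$$\sqrt k\,\varepsilon=O\bigl(k^{\beta z}\,(p_\infty+k^{-\beta(z+\eta)+o(1)})\bigr)=o(1).$$

The distance at time $t$ is thus at most $\Pr[|\xi|<z+\eta]+o(1)$. A centered interval has the largest Gaussian measure among intervals of its length, so this is at most $\Pr[|Z|\le z+\eta]+o(1)$. Letting $\eta\to0$ proves the upper bound.

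For the lower bound we may assume $z>0$. Start from the basis of all $2\rho$ clock elements. Then $E\xi=0$, and with high probability both $\tau_j$ equal $5\log k+o(1)$. For $0<\eta<z$, on the event $|\xi|\le z-\eta$ we get $\sqrt k\,\varepsilon\ge k^{\beta\eta-o(1)}$. The count of triangles holding $\{b,c\}$ therefore shows that the distance is at least $\Pr[|Z|\le z-\eta]-o(1)$. □

**Proof of Theorem 5.1.** Form $\mathcal M$ from $\mathcal K$ as in Section 4, and let $t=(5+s)\log k$ with $s>1/6$. We check that the error in Lemma 4.1 vanishes.

- Clock elements contribute $O(Lk^{-36(5+s)})=o(1)$ to both sums.
- High and low elements contribute $O(L^{10}k^{-2000})=o(1)$.
- Decoys contribute $O(kW^2De^{-Dt})=o(1)$.
- The elements $a_g,b_g,c_g$ contribute $O(k^{-4})$ to the first sum and nothing to the second.

So Lemma 5.3 holds for $\mathcal M$. Writing $t=\theta\cdot\frac{16}3\log k$, the range of $s$ becomes $31/32<\theta\le1$, and $z=\gamma(1-\theta)$.

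The rank $n_0$ of $\mathcal M$ and its number of elements are both $\Theta(L^{10})$. To pass to discrete time, add coloops until the rank is $n=n_0^2$. In $\lfloor nt\rfloor$ steps, the number that select an element of $\mathcal M$ is binomial with success probability $1/n_0$. By [3], its law is within $o(1)$ of the Poisson law with mean $n_0t$. Hence $d(\lfloor nt\rfloor)=d_{\mathcal M}(t)+o(1)$.

We take $T_n=\frac{16}3n\log k$, which is $\Theta(n\log n)$. The resulting matroid has at most $2n$ elements for large $k$. It is a gammoid, since gammoids include the transversal matroids and are closed under series and parallel extensions and direct sums. □

Negative dependence does not prevent this behavior.

**Theorem 5.4** *The conclusion of Theorem 5.1 also holds for a sequence of non-uniform strongly Rayleigh measures on the bases of the same matroids.*

The proof is given in the Appendix.

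## 6 Conclusions and Open Problems

The slowest bases-exchange walks in rank $n$ take $(1+o(1))\,n\log n$ steps for matroids and twice as long for strongly log-concave measures. Matroids with $n^{1-o(1)}$ disjoint bases have cutoff. In general, cutoff can fail despite the product condition, and even under the strongly Rayleigh property.

Our matroids are built for the purpose, and the measures of Theorem 5.4 are not uniform. We do not know whether the product condition implies cutoff for the uniform measure on a balanced matroid, or even on spanning trees. We have not treated the natural random walk of [11], which proposes all exchanges at the same rate. It also remains to decide whether the term $n\log\log n$ in the bound for matroids can be replaced by $O(n)$.

## Appendix: The Strongly Rayleigh Example

We give the proof of Theorem 5.4.

**Proof.** Given a basis $B$ of $\mathcal K$, consider the triangles in which it has exactly one element. Let $h_j$ be the number of these elements matched to side $j$. This number is determined by $B$, since the rows of side $j$ must be covered exactly. Put

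$$\lambda(B)=\binom{h_1+h_2}{h_1}.$$

This counts the ways of assigning those elements to sides. Give each basis of $\mathcal M$ a weight equal to the value of $\lambda$ at its projection to $\mathcal K$.

*Stability.* We use standard closure properties of stable polynomials [4, 7]. Write $e_i$ for the $i$th elementary symmetric polynomial, and use elements as names for their variables. For triangle $g$ take

$$e_2(a_g+a'_g,\;b_g,\;c_g,\;p_{g1},\;p_{g2}).$$

For side $j$ take $e_\rho$ in its high, low and clock elements together with new variables $z_{1j},\ldots,z_{kj}$. The product of all these polynomials is stable. For each $g$ and $j$, apply $\partial_{p_{gj}}+\partial_{z_{gj}}$ and set $p_{gj}=z_{gj}=0$. These operations preserve stability.

They select the terms containing exactly one of $p_{gj}$ and $z_{gj}$. The presence of $z_{gj}$ records that triangle $g$ uses its row on side $j$. The result is therefore $\sum_B\lambda(B)\prod_{e\in B}e$.

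Parallel extension replaces a variable by a sum of variables. Series extension replaces it by $(\sum_i1/y_i)^{-1}$ and multiplies the polynomial by $\prod_iy_i$. Both preserve stability, as does adding coloops. So our measure is strongly Rayleigh.

*Dynamics.* The walk projects to a walk on $\mathcal K$ that completes $N$ by $f$ with probability proportional to $w(f)\lambda(N+f)$. Its stationary law is proportional to $\pi(B)\lambda(B)$. Lemma 4.1 and its proof are unchanged.

An exchange changes each $h_j$ by at most one, so it changes $\lambda$ by a factor $O(k^2)$. The error bounds of Section 5.1 that involve $W$ grow by this factor and remain $o(1)$. The bound for decoys is unaffected, and $\lambda=1$ on the support of $\pi^*$. Lemma 5.2 uses only that each inserted element has largest weight in its cut, so it still holds.

Finally, $\lambda=1$ on every settled basis with some $u_j\in\{0,k\}$. If $u_j=0$, then $h_j=0$. If $u_j=k$, then every triangle uses side $j$, so $h_{3-j}=0$. All bases reached in phases (i)–(iv) are of this form, so the transition probabilities in those phases are the same as before. The proofs of Lemma 5.3 and Theorem 5.1 now apply without change. □
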